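# The Complexity of Possible Winners on Short Partial Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Kolaitis showed that the Possible Winner (PW) problem on partial chains is NP-complete for every pure positional scoring rule except plurality and veto. Partial chains model voters who know only some of the candidates, yet in those hard instances every voter ranks all but at most two. We ask what happens when every vote is either total or a chain of at most $k$ candidates, for a fixed $k$. For a pure rule, the answer depends on its *depth*: the number of entries that must be deleted from each end of its scoring vectors to make them constant.

At depth at most two, which includes 2-approval and $(2,1,\dots,1,0)$, the problem is in P for every fixed $k$. At depth at least four, it is NP-complete for $k=5$. At depth three and $k\ge5$, it is at least as hard as Exact Matching, and it is equivalent to Exact Matching for 3-approval and 3-veto. The classification is complete except for certain rules of depth three that are non-constant at both ends. If there are no total votes, the problem is in P, for every fixed $k$, for all 2-valued rules and for the Borda count.

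## 1 Introduction

A candidate is a *possible winner* of an election with incomplete votes if some way of completing the votes makes that candidate win. The notion is due to Konczak and Lang [18]. Among pure positional scoring rules, the associated decision problem PW is tractable for plurality and veto and NP-complete otherwise [2, 4, 22]. It becomes easier for some rules when the votes are truncated [1] or partitioned [17].

Chakraborty and Kolaitis [6] considered *partial chains*, in which a voter ranks some candidates and says nothing about the rest, as a viewer might rank the films she has seen. They proved that this restriction makes no further rule tractable. Their reductions use total votes together with chains that omit one or two candidates. A typical viewer, however, has seen only a handful of films. This raises a question: *does the hardness survive when the incomplete chains are short?*

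Short rankings have been studied as a means of eliciting or approximating winners [3, 13]. For PW, Dey and Misra [9] examined the opposite regime, in which each vote leaves few pairs undetermined. The only case of our question that we know to have been studied is that of chains of length one. These carry no information, so the problem is unweighted coalitional manipulation. Manipulation is in P for every rule with a bounded number of score values [14] and NP-complete for the Borda count [5, 8]. Hemaspaandra and Schnoor [14] conjecture that it admits no dichotomy.

**Summary of results.** We study profiles in which every vote is total or is a chain of at most $k$ candidates. For each fixed $k\ge5$, we determine the complexity of PW for every pure rule outside one explicit family. For example, PW is in P for 2-approval, equivalent to Exact Matching for 3-approval, and NP-complete for 4-approval. A single reduction handles all rules of depth at least four, including all unbounded rules. The length five in this result is optimal unless NP = RP.

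We also show that the total votes matter. Without them, PW on chains of bounded length is in P for all 2-valued rules and for the Borda count. In all our algorithms, the exponent of the running time may depend on $k$ and on the rule.

## 2 Preliminaries and Earlier Work

**Voting profiles.** Let $C$ be a set of $m$ candidates. A *partial chain* is a linear order on a non-empty subset of $C$, and its *length* is the size of that subset. A vote is *total* if it has length $m$. A *profile* is a list of votes. A *completion* of a profile extends each vote to a total one.

**Voting rules.** A *positional scoring rule* specifies, in time polynomial in $m$, a non-constant integer vector $\mathbf s_m=(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m$. A total vote gives $s_j$ points to the candidate in position $j$. We write $\mathrm{sc}(\mathbf T)\in\mathbb Z^C$ for the vector of scores in a total vote or profile $\mathbf T$. The candidates with the highest score are the *winners*. Shifting $\mathbf s_m$, or scaling it by a positive number, does not affect them.

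A rule is *pure* if $\mathbf s_{m+1}$ always arises from $\mathbf s_m$ by inserting one entry. A pure rule is *$p$-valued* if $\mathbf s_m$ has exactly $p$ distinct values for all large $m$, and *unbounded* if there is no such $p$.

**Possible winners.** Given a profile and a candidate $c$, the problem PW asks whether $c$ is a winner in some completion. It belongs to NP. It is in P for bounded $m$, so we may assume that $m$ is large. Its restriction to partial chains is denoted PW-PC.

**Theorem 1** ([6]). *PW-PC is in P for plurality and veto, and is NP-complete for every other pure positional scoring rule.*

**Exact Matching.** Given a graph with red and blue edges and an integer $\rho$, Exact Matching (EM) asks for a perfect matching with exactly $\rho$ red edges [20]. It is in RP [19]. To our knowledge, it is not known to be in P for general graphs; see [10] for the bipartite case.

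We call a problem *equivalent to EM* if each reduces to the other by a polynomial-time disjunctive reduction. Such a problem is in RP, so it is not NP-complete unless NP = RP. The first voting problems of this kind, which concern electoral control, were found by Fitzsimmons and Hemaspaandra [11].

## 3 Complexity of PW on Short Chains

**Definition 1.** $\text{PW-SC}_k$ is the restriction of PW to profiles in which every vote is total or is a partial chain of length at most $k$.

**Definition 2.** The *depth* of a pure rule is the least $d$ such that $s_{d+1}=s_{m-d}$ for all $m>2d$. It is infinite if no such $d$ exists.

By purity, once $s_{d+1}>s_{m-d}$ holds for some $m$, it holds for all larger $m$. If the depth is a finite number $d$, then eventually only the middle value is inserted. After shifting and scaling, the vectors for large $m$ therefore consist of $f$ fixed positive entries, then zeros, then $l$ fixed negative entries. Here $\max(f,l)=d$, and the entries have greatest common divisor 1. We always write rules of finite depth in this form. Such a rule is *one-sided* if $f=0$ or $l=0$.

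**Theorem 2.** *Let $r$ be a pure positional scoring rule of depth $d$.*

1. *If $d\le2$, then $\text{PW-SC}_k$ is in P for every fixed $k$.*
2. *If $4\le d\le\infty$, then $\text{PW-SC}_k$ is NP-complete for every $k\ge5$.*
3. *If $d=3$ and $k\ge5$ is fixed, then EM reduces to $\text{PW-SC}_k$. Suppose also that $r$ is one-sided, with vectors $(\alpha,\beta,\gamma,0,\dots,0)$ or $(0,\dots,0,-\gamma,-\beta,-\alpha)$. Then $\text{PW-SC}_k$ is equivalent to EM if $\alpha=\beta$ and $\gamma$ divides $2\alpha$, and is NP-complete otherwise.*

A 2-valued rule of finite depth $d$ is eventually $d$-approval or $d$-veto, and an unbounded rule has infinite depth. This gives the following.

**Corollary 1.** *Fix $k\ge5$. Then $\text{PW-SC}_k$ is in P for $t$-approval and $t$-veto with $t\le2$, and is equivalent to EM for 3-approval and 3-veto. It is NP-complete for all other 2-valued pure rules and for all unbounded pure rules.*

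### 3.1 Proof outline of Theorem 2

**NP-complete problems used.** An instance of 3-Dimensional Matching (3DM) consists of disjoint sets $X,Y,Z$ of size $q$ and a set $\mathscr S\subseteq X\times Y\times Z$. It asks whether some triples of $\mathscr S$ cover every element exactly once [12].

We call an instance *labelled* if it comes with distinct integer labels $\omega(v)$ for the elements, such that the labels sum to zero on every triple of $\mathscr S$ and also on $X\cup Y\cup Z$.

**Proposition 1.** *3DM is NP-complete on labelled instances.*

*Proof.* Colbourn [7] proved that it is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles. Number the vertices, and orient the edges cyclically between the three parts. Let $X,Y,Z$ be the three classes of edges, and let $\mathscr S$ be the set of triangles. Label the edge from $i$ to $j$ with $2^j-2^i$. These labels are distinct and sum to zero on each triangle. If the classes differ in size, or if the sum of all labels is not zero, there is no partition and we output a fixed negative instance. ∎

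A similar passage to distinct numbers appears in Hulett, Will and Woeginger [15].

**Main steps.** Section 3.2 proves part 2. A short chain cannot hold the other candidates in place, so we force their positions through their total scores. Section 3.3 gives a normal form for completions under rules of finite depth. It leads to dynamic programming at depth two (Section 3.4) and to a matching problem at depth three (Section 3.5).

All our reductions prescribe the scores exactly, in the spirit of the tightness property of Betzler and Dorn [4]. A *target* for a profile $\mathbf P$ of $n$ chains is a vector
$$b=\mathrm{sc}(\mathbf T_1)-\mathrm{sc}(\mathbf T_2),$$
given by total profiles with $|\mathbf T_1|-|\mathbf T_2|=n$. We say that $\mathbf P$ *realises* $b$ if some completion has score vector $b$. The target is *anchored* at candidates $c^+,c^-$ if, in every completion, $c^+$ scores at most $b(c^+)$ and $c^-$ scores at least $b(c^-)$.

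**Lemma 1.** *Given $\mathbf P$ and an anchored target $b$, one can construct in polynomial time a total profile $\mathbf Q$ such that $c^+$ is a possible winner of $\mathbf P\cup\mathbf Q$ if and only if $\mathbf P$ realises $b$.*

*Proof.* Let $\mathbf Q$ consist of $\mathbf T_2$ and the $m-1$ non-trivial cyclic shifts of each vote of $\mathbf T_1$. Every candidate $v$ scores $\lambda-b(v)$ in $\mathbf Q$, where $\lambda=|\mathbf T_1|\sum_js_j$. For a completion $\mathbf T$ of $\mathbf P$, the entries of $\mathrm{sc}(\mathbf T)-b$ sum to zero, and the entry of $c^+$ is at most zero. That entry is therefore a largest one exactly when all entries vanish. ∎

We use two further observations.

*Duality.* As in [14], the *dual* of $\mathbf s_m$ is $(-s_m,\dots,-s_1)$. Reversing all votes and passing to the dual negates all scores and exchanges the two anchors. When constructing anchored targets, we may therefore replace $\mathbf s_m$ by its dual.

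*Targets at finite depth.* Under a rule of finite depth, every integer vector with sum $n\sum_js_j$ and polynomially bounded entries can be presented as a target in polynomial time. Start from any $n$ total votes. Exchanging a candidate in position $j$ with one in a position worth zero transfers $s_j$ points between them. Such a transfer is a difference of two votes, and the $s_j$ have greatest common divisor 1.

### 3.2 Hardness w.r.t. rules of depth at least four

We first locate a suitable window in the scoring vector. A *block* is a maximal run of equal entries.

**Proposition 2.** *Let $M\ge5$ and $m=2M+28$, and suppose that $s_4>s_{m-3}$. After passing to the dual if necessary, there are $\tau\in\{1,2,3,4\}$ and $p$ with $4\le p\le m-M$ such that:*

- *(W1) $s_p>s_{p+1}=\dots=s_{p+\tau}$, and if $\tau<4$, then $s_{p+\tau}>s_{p+\tau+1}$;*
- *(W2) $s_j>s_{j+\tau}$ for $p-3\le j\le p$;*
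- *(W3) if $p=4$, then $\tau=4$ and $s_5=s_9$.*

*Proof.* For $\tau=4$, (W2) follows from (W1).

Suppose that some block has length at least $M$. It does not contain both positions $4$ and $m-3$. After passing to the dual if necessary, it starts at a position $p+1\ge5$. Take $\tau=4$.

Otherwise, consider the nested intervals $J_i=[M+5+8(4-i),\,M+29]$ for $1\le i\le4$. Let $\tau$ be the largest $i$ such that a block of length at least $i$ meets $J_i$. Let such a block start at position $p+1$. Its length is less than $M$, so $5\le p\le M+28$.

If $\tau=4$, we are done. If $\tau<4$, every block meeting $J_{\tau+1}$ has length at most $\tau$. The chosen block thus has length exactly $\tau$, which gives (W1). The positions $p-3,\dots,p$ lie in $J_{\tau+1}$, which gives (W2). ∎

**Reduction 1.** Take a labelled 3DM instance with $n$ triples and elements $x_i,y_i,z_i$, for $1\le i\le q$. Choose $M\ge3q+3$, linear in $q$, such that Proposition 2 applies.

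1. The candidates are an ordered set $A$ of size $p-4$, an ordered set $U$ of size $\tau$, a candidate $h$, and an ordered set $W$ of size $m-p-\tau+3\ge3q+2$. The set $W$ begins with a dummy. It continues with $X$, then $Y$, then $Z$, each in decreasing order of labels, and ends with further dummies.

2. Let $c^-$ be the last member of $W$. Let $c^+$ be the first member of $A$ if $p>4$, and the first member of $W$ if $p=4$.

3. For each $(x,y,z)\in\mathscr S$, the profile $\mathbf P$ contains the chain $x\succ y\succ z\succ h$. If $p=4$, append $c^+$ to every chain.

4. For any $S=(x,y,z)\in X\times Y\times Z$, define the total votes
$$\begin{aligned}\mathrm{Hi}(S)&=A\succ x\succ y\succ z\succ h\succ U\succ W\setminus S,\\ \mathrm{Lo}(S)&=A\succ U\succ x\succ y\succ z\succ h\succ W\setminus S.\end{aligned}$$

5. With $D_i=(x_i,y_i,z_i)$, the target is
$$b=\sum_{S\in\mathscr S}\mathrm{sc}(\mathrm{Lo}(S))+\sum_{i=1}^q\big(\mathrm{sc}(\mathrm{Hi}(D_i))-\mathrm{sc}(\mathrm{Lo}(D_i))\big).$$

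The target is anchored. We have $b(c^-)=ns_m$, and $b(c^+)=ns_1$ if $p>4$. If $p=4$, then $b(c^+)=ns_9=ns_5$, and four candidates precede $c^+$ in every chain.

**Lemma 2.** *In Reduction 1, $\mathbf P$ realises $b$ if and only if the 3DM instance is positive.*

*Proof.* For $a=1,2,3$, put $\Delta_a=s_{p-4+a}-s_{p-4+a+\tau}$, which is positive by (W2). Passing from $\mathrm{Lo}(S)$ to $\mathrm{Hi}(S)$ adds $\Delta_1,\Delta_2,\Delta_3$ to the scores of $x,y,z$. It changes the scores of $h$ and $U$ by amounts independent of $S$, and changes nothing else. Given a solution, we therefore realise $b$ by using $\mathrm{Hi}(S)$ for its triples and $\mathrm{Lo}(S)$ for the others.

Conversely, let $(T_S)_{S\in\mathscr S}$ be a completion with score vector $b$.

1. The targets of $A$ sum to $n(s_1+\dots+s_{p-4})$, the largest possible amount. Hence, in each vote, the remaining candidates share the values $s_{p-3},\dots,s_m$.

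2. In $T_S$, the three members of $S$ score at least as much as $h$, so $h$ scores at most $s_p$. Call the vote *high* if $h$ scores $s_p$, and *low* otherwise.

   In a high vote, $x,y,z,h$ score $s_{p-3},\dots,s_p$ in this order, and $U$ scores at most $\tau s_{p+1}$ in total. In a low vote, $h$ scores at most $s_{p+1}$, and $U$ scores at most $\sigma=s_{p-3}+\dots+s_{p-4+\tau}$. Note that $\sigma>\tau s_{p+1}$.

3. We have
$$b(h)=qs_p+(n-q)s_{p+1},\qquad \sum_{u\in U}b(u)=q\tau s_{p+1}+(n-q)\sigma.$$
The first equation requires at least $q$ high votes, and the second allows at most $q$. So there are exactly $q$, and the bounds on $h$ and $U$ in step 2 are attained in every vote.

4. In a low vote, $x,y,z,h$ thus receive values that are at least $s_{p+\tau}$ and are taken from $s_{p-3+\tau},\dots,s_m$. By (W1), they score exactly as in $\mathrm{Lo}(S)$.

   Let $K_S$ be $\mathrm{Hi}(S)$ if $T_S$ is high, and $\mathrm{Lo}(S)$ otherwise. Then $T_S$ and $K_S$ give the same scores to the members of $S$. In both, $W\setminus S$ shares the values $s_{p+\tau+1},\dots,s_m$.

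5. Choose real weights $w$ that strictly decrease along $W$ and satisfy
$$w(x)=\frac{\omega(x)}{\Delta_1}+\xi_1,\qquad w(y)=\frac{\omega(y)}{\Delta_2}+\xi_2,\qquad w(z)=\frac{\omega(z)}{\Delta_3}+\xi_3$$
on $X,Y,Z$. This is possible with sufficiently separated constants $\xi_1>\xi_2>\xi_3$. For a vote or profile $T$, let $\Phi(T)=\sum_{v\in W}w(v)\,\mathrm{sc}(T)(v)$. By step 4 and the rearrangement inequality, $\Phi(T_S)\le\Phi(K_S)$. Equality holds only if the two votes give the same scores throughout $W$.

6. Put $\xi=\sum_a\Delta_a\xi_a$. For any triple $S$, the difference $\Phi(\mathrm{Hi}(S))-\Phi(\mathrm{Lo}(S))$ equals $\xi$ plus the sum of the labels of $S$. The labels sum to zero on each triple of $\mathscr S$, and also on $D_1\cup\dots\cup D_q$. Therefore
$$\sum_{S\in\mathscr S}\Phi(K_S)=\sum_{S\in\mathscr S}\Phi(\mathrm{Lo}(S))+q\xi=\sum_{v\in W}w(v)b(v)=\sum_{S\in\mathscr S}\Phi(T_S).$$

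Equality thus holds in step 5 for every $S$, so $\sum_S\mathrm{sc}(K_S)$ agrees with $b$ on $W$. Since each $\Delta_a$ is positive, every element lies in the triple of exactly one high vote. ∎

Proposition 1 and Lemmas 1 and 2 prove part 2 of Theorem 2.

### 3.3 A normal form for rules of finite depth

Fix $k$ and a rule of finite depth, and put $\kappa=k+f+l$. The total votes contribute fixed scores. In our algorithms, a *vote* means one of the $n$ short chains.

A *slot* is a position with a non-zero score. Positive slots are *top* slots, and negative slots are *bottom* slots. A *filling* of a vote assigns distinct *occupants* to the slots, subject to two conditions:

- the chain members in top slots form an initial segment of the chain, in the order of the chain;
- the chain members in bottom slots form a final segment of the chain, in the order of the chain.

The fillings are precisely the restrictions of completions to the slots.

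The *support* of a filled vote consists of its chain members and its occupants, so it has size at most $\kappa$. An occupant is *free* if it is not on the chain. The last chain member in a top slot and the first chain member in a bottom slot are the *tips*. A slot is *loose* if its occupant is free or a tip. Replacing the occupant of a loose slot by a candidate outside the support always yields another filling.

Identify $C$ with $\{1,\dots,m\}$. The *cells* of a set $H\subseteq C$ are the singletons $\{h\}$ with $h\in H$ and the maximal intervals of $C\setminus H$. We use the following fact.

> (S) If the candidates have non-negative weights of total at most $N\theta$, one can select at most $N$ candidates so that every interval avoiding them has weight at most $\theta$.

To see this, scan from left to right, and select a candidate whenever the weight accumulated since the last selection exceeds $\theta$.

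**Lemma 3.** *Let $F_1,\dots,F_n\subseteq C$ have size at most $\kappa$, and let $x_i\in C\setminus F_i$. There are a set $H$ with $|H|\le2\kappa(\kappa+1)^2$ and a permutation $\pi$ such that, for every $i$, the cell of $x_{\pi(i)}$ is disjoint from $F_i$.*

*Proof.* We construct $\emptyset=H_0\subseteq\dots\subseteq H_{\kappa+1}=H$. Given $H_\ell$, let $V_\ell=\{i:x_i\notin H_\ell\}$. The *$\ell$-weight* of a candidate is the number of $i\in V_\ell$ for which it lies in $F_i\cup\{x_i\}$. The total $\ell$-weight is at most $(\kappa+1)|V_\ell|$. By (S), we obtain $H_{\ell+1}$ by adding at most $2\kappa(\kappa+1)$ candidates, so that every interval avoiding $H_{\ell+1}$ has $\ell$-weight at most $|V_\ell|/(2\kappa)$.

For a family $\mathcal A$ of cells of $H$, put
$$D=\{i:x_i\in\textstyle\bigcup\mathcal A\},\qquad N=\{i:F_i\text{ is disjoint from some cell of }\mathcal A\}.$$
By Hall's theorem, it suffices to show that $|D|\le|N|$. If $|\mathcal A|>\kappa$, then $N$ contains every index.

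Otherwise, choose $\ell\in\{0,\dots,\kappa\}$ such that no cell of $\mathcal A$ is a singleton from $H_{\ell+1}\setminus H_\ell$. Let $\mathcal A'$ consist of the cells of $\mathcal A$ that are not singletons from $H_\ell$. These cells are intervals avoiding $H_{\ell+1}$, so their total $\ell$-weight is at most $|V_\ell|/2$.

If $i\in D\setminus N$, then the cell of $x_i$ meets $F_i$. That cell is not a singleton, so it belongs to $\mathcal A'$, and $i\in V_\ell$. Thus $|D\setminus N|\le|V_\ell|/2$, and $D\subseteq N$ if $\mathcal A'$ is empty.

Suppose that $\mathcal A'$ is not empty. For at least half of the indices $i\in V_\ell$, the set $F_i\cup\{x_i\}$ avoids all cells of $\mathcal A'$. These indices lie in $N\setminus D$. Hence $|N\setminus D|\ge|D\setminus N|$. ∎

A filling is *$H$-normal* if its tips lie in $H$ and the cell of each free occupant contains no other member of the support. This property is preserved when $H$ is enlarged.

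**Lemma 4.** *Any fillings of the votes can be replaced by $H$-normal fillings, for a set $H$ of size $O(\kappa^4)$, without changing the number of times that any candidate occupies any slot.*

*Proof.* Among all fillings with the given counts, choose ones with the fewest non-free occupants. Suppose that distinct candidates $u,u'$ are tips in slot $j$ of two votes. Then one of them lies in the support of the other's vote, since otherwise exchanging them would make both free. So if $N$ distinct candidates occur as tips in slot $j$, then $\binom N2\le\kappa N$, which gives $N\le2\kappa+1$. Put all tips into $H$.

Now treat the slots in turn. For slot $j$, apply Lemma 3 to the votes in which its occupant is free. Take $x_i$ to be that occupant and $F_i$ to be the rest of the current support. Permute these occupants accordingly, and add the resulting set to $H$. No tip changes. A free occupant is separated from the chain when its slot is treated. Two free occupants of one vote are separated when the later of their slots is treated. ∎

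The *pattern* of an $H$-normal filling is obtained by replacing each occupant that is free or in $H$ by its cell. The remaining occupants, namely the chain members outside $H$, are *explicit*. Patterns have three useful properties.

- For bounded $|H|$, each vote has a bounded number of patterns, and they can be listed in polynomial time.
- Every choice of representatives from the cells of a pattern yields a filling.
- An explicit occupant of a top slot precedes the top tip, and an explicit occupant of a bottom slot follows the bottom tip.

### 3.4 Tractability w.r.t. rules of depth at most two

Let $f,l\le2$. Only the first member of a chain can be explicit at the top, and only the last member at the bottom. To use this, we must treat the two ends of a vote independently.

For a chain of length at least three, a *semi-filling* is a filling of the top slots together with a filling of the bottom slots. The two halves need not use disjoint candidates. For shorter chains, a semi-filling is just a filling.

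A *conflict* of type $(u,j,j')$ occurs when $u$ occupies top slot $j$ and bottom slot $j'$ of one vote. Both slots are then loose. Indeed, either $u$ is free, or $u$ is the middle member of a chain of length three and is a tip in both halves.

We remove conflicts with the help of a bounded number of votes set aside in advance. Put
$$B=\max_j|s_j|,\qquad \Gamma=8B(2\kappa+1),\qquad L=2B\Gamma+\kappa+1,$$
and assume that $m>2B\kappa$. A *reserve* is a set of votes together with fillings of them. It *clears* a candidate $u$ for slot $j$ if it contains $L$ votes in which slot $j$ is loose and one of the following holds:

- (i) $u$ occupies slot $j$ in all of them;
- (ii) their occupants of slot $j$ are distinct, and none of their supports contains $u$.

A semi-filling is *cleared* if the occupant of each loose slot is cleared for that slot.

**Lemma 5.** *(a) Given fillings of all the votes, one can choose at most $4(L+\kappa L^2)$ of them as a reserve that clears all the others.*

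*(b) Given a reserve and cleared semi-fillings of the other votes, there are fillings of all the votes that produce the same total scores.*

*Proof.* (a) For each slot $j$, choose as many votes as possible, up to $L$, in which slot $j$ is loose and whose occupants of that slot are distinct. Let $S_j$ be the union of their supports. For each $u\in S_j$, also choose $L$ votes in which slot $j$ is loose and occupied by $u$, or all such votes if there are fewer.

Suppose that $u$ occupies a loose slot $j$ in an unchosen vote. If $u\in S_j$, then (i) holds. If $u\notin S_j$, then maximality shows that the first choice reached $L$ votes, and (ii) holds.

(b) We use two operations.

- An *exchange* swaps the occupants of the same loose slot in two votes, provided that each lies outside the support of the other's vote.
- A *discharge* takes $|s_{j'}|$ loose copies of a top slot $j$ and $s_j$ loose copies of a bottom slot $j'$, all occupied by one candidate and all in different votes. It gives them to a candidate outside the supports of these votes. Such a candidate exists because $m>2B\kappa$.

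The slots moved in a discharge are worth zero in total, so neither operation changes any score. Neither creates a conflict, and each removes any conflict involving a slot that it changes.

First apply these operations to slots involved in conflicts for as long as possible. The reserve is not touched. By the counting argument of Lemma 4, at most $2\kappa+1$ candidates then remain in conflicts involving a given top slot. Each type of conflict occurs fewer than $2B$ times, or a discharge would apply. So fewer than $\Gamma$ conflicts remain.

We remove each remaining conflict using at most $2B$ previously untouched votes of the reserve. At each step, any $L$ reserve votes include at least $2B+\kappa+1$ untouched ones. Consider a conflict of type $(u,j,j')$ in vote $i$. It was present originally, so $u$ is cleared for both slots.

If (ii) holds for one of the slots, some untouched witness has an occupant of that slot outside the support of vote $i$. Perform an exchange. Otherwise (i) holds for both slots. Perform a discharge using slot $j$ of vote $i$ and slots occupied by $u$ in distinct untouched reserve votes. ∎

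**Lemma 6.** *For a rule of depth at most two and a fixed $k$, $\text{PW-SC}_k$ is in P.*

*Proof.* Try all of the polynomially many choices of:

- a reserve of the size given in Lemma 5(a);
- a set $H$ consisting of $c$, the supports of the reserve, and at most as many further candidates as Lemma 4 requires;
- the final score $\lambda$ of $c$.

Whether a candidate is cleared for a slot now depends only on its cell.

Split each non-reserve vote of length at least three into two *units*, its top half and its bottom half. Each shorter non-reserve vote is one unit. For each unit, list its cleared patterns.

At most one candidate can be explicit in the patterns of a given unit; call it the *owner* of the unit. For halves, this was noted above. For a chain of length at most two, an explicit member requires the other member to be a tip, and hence to lie in $H$.

We use dynamic programming with one counter for each cell $I$ and slot $j$. The counter records how many copies of slot $j$ the patterns have assigned to $I$, minus how many the members of $I$ have accepted. First choose patterns, one unit at a time, for the units without an owner. Then process each candidate $v$ as follows.

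1. Choose patterns, one unit at a time, for the units owned by $v$. Record the points that $v$ receives explicitly in one further counter.
2. For each slot, choose how many copies $v$ accepts from its cell, between $0$ and $n$.
3. Check that the score of $v$, including the reserve and the total votes, is at most $\lambda$, with equality if $v=c$. Reset the further counter.

Accept if all counters can end at zero. There are constantly many counters, each of polynomial range, so this takes polynomial time.

A winning completion gives an accepting run, by Lemma 4 followed by Lemma 5(a). Conversely, an accepting run gives cleared semi-fillings under which $c$ has the highest score. Lemma 5(b) turns them into a winning completion. ∎

This proves part 1 of Theorem 2.

### 3.5 Rules of depth three

For the lower bounds, duality lets us assume that there are three top slots, worth $\alpha\ge\beta\ge\gamma>0$.

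**Reduction 2.** The input is a loopless directed multigraph with $n$ arcs, each red or blue, together with numbers $q_1,q_2$ and a *load* for each vertex. The loads sum to $(\alpha+\beta)(q_1+q_2)$, and all numbers are polynomially bounded.

1. The candidates are the vertices, the candidates $h_1,h_2,c^+,u_1,u_2,u_3,o_1,o_2,o_3$, and enough dummies to make $m$ large.
2. A red arc $(x,y)$ gives the chain $x\succ y\succ h_1\succ h_2\succ c^+$. A blue arc gives $x\succ y\succ h_2\succ h_1\succ c^+$.
3. The target of a vertex is its load. Also
$$b(h_i)=\gamma q_i,\qquad b(u_a)=(n-q_1-q_2)s_a,\qquad b(o_a)=ns_{m-3+a}.$$
All other targets are zero.

These numbers sum to $n\sum_js_j$, and the target is anchored at $c^+$ and $o_3$.

**Proposition 3.** *The target of Reduction 2 is realised if and only if one can select $q_1$ red and $q_2$ blue arcs so that each vertex has load $\alpha\cdot\mathrm{outdegree}+\beta\cdot\mathrm{indegree}$ in the selection.*

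*Proof.* Suppose that the target is realised. The candidates $o_1,o_2,o_3$ take the three smallest values in each vote, so nobody else receives negative points. The candidate $h_1$ can score only in the vote of a red arc $(x,y)$, and only if that vote begins $x\succ y\succ h_1$. The same holds for $h_2$ and blue arcs. This selects exactly $q_1$ red and $q_2$ blue arcs. The candidates $u_1,u_2,u_3$ need all positive points of the other votes, so the loads are as required.

Conversely, begin each selected vote with its chain, begin every other vote with $u_1\succ u_2\succ u_3$, and end all votes with $o_1\succ o_2\succ o_3$. ∎

**Lemma 7.** *For every rule of depth three, EM reduces to $\text{PW-SC}_5$. The latter problem is NP-complete if $\alpha>\beta$. It is also NP-complete if the rule is one-sided, $\alpha=\beta$, and $\gamma\nmid2\alpha$.*

*Proof.* *The case $\alpha=\beta$.* Take an EM instance with $2N$ vertices and $0\le\rho\le N$. Orient its edges arbitrarily, give every vertex load $\alpha$, and put $q_1=\rho$ and $q_2=N-\rho$. Proposition 3 and Lemma 1 give the reduction.

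*The case $\alpha>\beta$.* Write $\alpha/\beta=\alpha'/\beta'$ in lowest terms, so that $\alpha'\ge2$. Given a 3DM instance with $t$ triples, take a vertex for each element, a vertex for each triple, and two further vertices $g_1,g_2$. All arcs are red. The vertex $S=(x,y,z)$ has:

- one incoming arc from each of $x$ and $y$, and $\alpha'-2$ from $g_1$;
- one outgoing arc to $z$, and $\beta'-1$ to $g_2$.

Each triple has load $\alpha\beta'=\beta\alpha'$. Each member of $X\cup Y$ has load $\alpha$. An element $z$ lying in $t_z$ triples has load $\beta(t_z-1)$. The loads of $g_1$ and $g_2$ are $\alpha(\alpha'-2)q$ and $\beta(\beta'-1)(t-q)$. Put $q_1=\alpha'q+\beta'(t-q)$ and $q_2=0$. The loads then sum to $(\alpha+\beta)q_1$.

Since $\alpha'$ and $\beta'$ are coprime, a triple meets its load only by selecting exactly its incoming arcs or exactly its outgoing arcs. The loads of the elements say that the triples of the first kind cover each element once. When this holds, the remaining requirements hold as well. So the problem is NP-hard, and in particular EM reduces to it.

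*The one-sided case with $\alpha=\beta$ and $\gamma\nmid2\alpha$.* Here $\alpha$ and $\gamma$ are coprime, and $\alpha>\gamma\ge3$. Exact cover by sets of size $\gamma$ is NP-complete: in 3DM, replace each element of $Z$ by $\gamma-2$ copies. Take an instance with $\gamma q$ elements and $t\ge q$ sets.

Use the construction of Reduction 2 with a red arc $(S,e)$ whenever $e\in S$, and with $q_1=\gamma q$ and $q_2=0$. Give each element load $\alpha$ and each set load $\alpha\gamma$. Add $n'=\alpha(t-q)$ chains
$$u_1\succ u_2\succ o_3\succ h_1\succ c^+,$$
and increase both $b(u_1)$ and $b(u_2)$ by $\alpha n'$. The targets now have the correct sum, and the anchors are unchanged.

Suppose that the target is realised. As before, $h_1$ selects exactly $\gamma q$ arcs. The candidates $u_1,u_2$ must take the first two positions in all other votes. So the load of each vertex is $\alpha$ times its selected degree, plus a non-negative multiple of $\gamma$. Every element has degree at most one, and hence exactly one. Every set has degree $0$ or $\gamma$. The sets of degree $\gamma$ form an exact cover.

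Conversely, given a cover, select the arcs of its sets. Place each unused set third, after $u_1$ and $u_2$, in $\alpha$ of the added votes. ∎

**Lemma 8.** *For a one-sided rule of depth three with $\alpha=\beta$ and $\gamma\mid2\alpha$, and for every fixed $k$, $\text{PW-SC}_k$ reduces disjunctively to EM.*

*Proof.* By coprimality, $\gamma\in\{1,2\}$. Call the two outer slots *large* and the third slot *small*. By Lemma 4, we may try all choices of:

- a set $H\ni c$ of bounded size;
- the final score $\lambda$ of $c$;
- for each cell $I$, the numbers $N_I$ and $N'_I$ of large and small slots that the patterns assign to $I$.

These choices determine the scores of the members of $H$, which we check directly.

Explicit occupants lie in large slots. Moreover, each vote has a set $E$ of at most two candidates such that the explicit occupants of any of its patterns form either $E$ or $\emptyset$. Indeed, take the candidates outside $H$ among the two outermost chain members. If there are two of them, the only possible tip is the third member.

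We construct a multigraph on $C\setminus H$ with prescribed degrees. We allow loops, *pendant* edges with one end, and edges with no end. Each vote gives an edge with ends $E$. If that edge is selected, we must choose a pattern with explicit set $E$; otherwise, one with empty explicit set. Each vertex $v$ also has $2n$ pendant *supply* edges, each standing for one large slot accepted from its cell. Let $g_v$ be the number of selected vote edges and supply edges at $v$. Let $a_v$ be the score of $v$ in the total votes.

*Top slots.* Put $b_v=\lambda-a_v$, rejecting if it is negative, and let $G_v=\lfloor b_v/\alpha\rfloor$. We need $e=G_v-g_v\ge0$. The candidate $v$ can then accept at most
$$\varphi_v(e)=\lfloor(b_v-\alpha G_v+\alpha e)/\gamma\rfloor$$
small slots. Prescribe degree $G_v$. Add one pendant edge of value $\varphi_v(1)-\varphi_v(0)$, and $G_v$ loops of value $2\alpha/\gamma$. Since $\varphi_v(e+2)=\varphi_v(e)+2\alpha/\gamma$, the added edges that complete the degree have total value $\varphi_v(e)-\varphi_v(0)$. For each cell $I$ outside $H$, we require the total value to be at least $N'_I-\sum_{v\in I}\varphi_v(0)$.

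*Bottom slots.* Put $b_v=\max(0,a_v-\lambda)$, $G_v=\lceil b_v/\alpha\rceil$, and $\eta=\alpha G_v-b_v$. With $e=G_v-g_v$, the candidate $v$ needs at least
$$\varphi_v(e)=\max\big(0,\lceil(\alpha e-\eta)/\gamma\rceil\big)$$
small slots. Prescribe degree $G_v+2n$, and add:

- $2n$ pendant edges of value zero;
- two pendant edges of values $\varphi_v(1)$ and $\max(\varphi_v(1),\varphi_v(2)-\varphi_v(1))$;
- $G_v$ loops of value $2\alpha/\gamma$.

We claim that the least value of added edges completing the degree is $\varphi_v(e)$. The function $\varphi_v$ is non-decreasing, vanishes for $e\le0$, and satisfies $\varphi_v(e+2)=\varphi_v(e)+2\alpha/\gamma$ for $e\ge1$. It therefore suffices to check that
$$\min\big(2\alpha/\gamma,\ \max(2\varphi_v(1),\varphi_v(2))\big)=\varphi_v(2).$$
We always have $\varphi_v(2)\le2\alpha/\gamma$, and the identity is clear when equality holds. Otherwise $\eta\ge\gamma\ge2\gamma-2$, and so
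$$2\varphi_v(1)\le2(\alpha-\eta+\gamma-1)/\gamma\le(2\alpha-\eta)/\gamma\le\varphi_v(2).$$
This proves the claim. For each cell $I$ outside $H$, we require the total value to be at most $N'_I$.

In both cases, we also require the patterns to produce the chosen numbers $N_I,N'_I$, and each cell $I$ outside $H$ to have exactly $N_I$ selected supply edges. A selection meeting all requirements exists exactly when there are winning $H$-normal fillings with the chosen data.

The requirements concern the sum of non-negative vectors, of constant dimension and polynomial size, attached to the options at each edge. Try every admissible sum. What remains is a standard reduction to EM [11, 20, 21], which we recall.

1. Attach all missing ends to one new vertex, and try every degree for it.
2. Replace each vertex of prescribed degree $D$ by $D$ copies.
3. Replace each edge by two new nodes. Join them to each other once for each option in which the edge is not selected. Join the first node to every copy of the first end, once for each option in which the edge is selected. These edges carry the vectors of their options. Join the second node to every copy of the second end, with vector zero.
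4. Encode the vectors as integers in a sufficiently large polynomial base. Replace each edge of weight $w$ by a path of $2w+3$ edges. Colour $w$ of its odd-numbered edges red and all its other edges blue.

Perfect matchings correspond to selections with the prescribed degrees, and the number of red edges encodes the sum. ∎

Lemmas 7 and 8 complete the proof of Theorem 2. The same method shows that part 2 fails for $k=4$, unless NP = RP.

**Proposition 4.** *For 4-approval, $\text{PW-SC}_4$ is in RP.*

*Proof.* We may assume that every short vote approves $c$. If one does not, move $c$ and its predecessors in the chain to the top. Then $c$ gains one point, and nobody gains more. Lemma 4 preserves this property.

Take $c\in H$, and use only patterns that approve $c$. The predecessors of $c$ are always approved, so we add their points to the fixed scores. At most three of the remaining chain members are approved. As in Lemma 8, the explicit ones among them form either a fixed set of size at most two or the empty set. Apply the construction for top slots with $\alpha=\gamma=1$, treating every slot as large. ∎

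## 4 Profiles without Total Votes

Our reductions use total votes to give different candidates different targets. For two standard classes of rules, these votes cannot be dispensed with unless P = NP.

**Theorem 3.** *Fix $k$. On profiles in which every vote is a chain of length at most $k$, PW is in P for every 2-valued rule and for the Borda count.*

*Proof.* *2-valued rules.* For the given $m$, the rule is $t$-approval for some $t$. If $t\ge k$, every vote can approve $c$, so $c$ is a possible winner. Assume that $t<k$.

By Lemma 4, a winning completion can be taken to be $H$-normal, for a set $H\ni c$ whose size is bounded in terms of $k$. Let $\lambda$ be the score of $c$. Every vote with an explicit occupant gives a point to a tip in $H$. There are thus at most $|H|\lambda$ such votes, and they give at most $t|H|\lambda$ points to explicit occupants. By (S), after adding at most $t|H|$ candidates to $H$, the members of each cell receive at most $\lambda$ explicit points in total.

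Try all $\lambda$ and all sets $H\ni c$ of this bounded size. By dynamic programming over the votes, decide whether patterns can be chosen so that:

- $c$ receives $\lambda$ points;
- each cell $I$ receives at most $\lambda$ explicit points, and at most $\lambda|I|$ points altogether.

We have shown that this is necessary. It is also sufficient. No candidate exceeds $\lambda$ through explicit points, and the other points of a cell can be distributed freely among its members.

*The Borda count.* Let $D$ be the set of candidates that precede $c$ in more than $n/k$ of the $n$ chains. Then $|D|<k^2$. We claim that $c$ is a possible winner whenever some completion gives $c$ at least the score of every member of $D$.

In each vote of such a completion, move the predecessors of $c$ in the chain to the top, followed by $c$. Keep the order of the other candidates. No rival gains relative to $c$. In each vote, a predecessor now leads $c$ by at most $k-1$ points, and every other rival trails $c$ by at least one. A rival outside $D$ therefore has total lead at most $(k-1)n/k-(n-n/k)=0$. This proves the claim.

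For each vote, list all placements of its chain and of $D\cup\{c\}$ that respect the chain. There are $m^{O(k^2)}$ of them. Dynamic programming then finds all attainable score vectors on $D\cup\{c\}$, as in Imber and Kimelfeld [16]. ∎

## 5 Concluding Remarks

| Pure scoring rule | PW-PC [6] | $\text{PW-SC}_k$, fixed $k\ge5$ | Length $\le k$, no total votes |
|---|---|---|---|
| Plurality, veto | P | P | P |
| Other rules of depth $\le2$ | NP-c | **P** | **P** |
| 3-approval, 3-veto | NP-c | **equivalent to EM** | **P** |
| Other one-sided rules of depth 3 | NP-c | **equivalent to EM or NP-c**\* | ? |
| Two-sided rules of depth 3 | NP-c | **EM-hard; some NP-c**\* | ? |
| 2-valued rules of depth $\ge4$ | NP-c | **NP-c** | **P** |
| Borda count | NP-c | NP-c [5, 8] | **P** |
| Other rules of depth $\ge4$ | NP-c | **NP-c** | ? |

*Table 1. Entries in boldface are proved here. For the starred entries, see Theorem 2 and Lemma 7.*

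Our findings are as follows.

- Bounding the length of the incomplete chains makes PW tractable for every pure rule of depth at most two.
- For every pure rule of depth at least four, total votes and chains of five candidates already make PW NP-complete.
- For one-sided rules of depth three, an explicit arithmetic condition separates equivalence with Exact Matching from NP-completeness.

One family remains unclassified for $k\ge5$. It consists of the two-sided rules of depth three in which every end with three slots has its two outermost values equal. An example is $(2,2,2,1,\dots,1,0)$. For these rules we have proved only that EM reduces to the problem. It also remains to find the least chain length that causes hardness for each rule, and to extend Theorem 3 to the other rules.
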